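# Regression function estimation on non compact support with an unknown unbounded variance: sharp oracle inequality and price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares projection estimators on nested spaces in a heteroskedastic regression model where neither the support of the design nor the variance function is bounded. Let $T_m$ and $v_m$ be the trace and the largest eigenvalue of the normalized noise covariance on the space of dimension $m$. Comte and Genon-Catalot obtained an oracle inequality with variance term $m(v_m+1)/n$, for a known variance function and under high order moment conditions. We build a penalty from the residuals and prove an oracle inequality with variance term $T_m/n$, leading constant close to one and a logarithmic price for adaptation. The variance function may be unknown, only second moments are needed, and the stability condition has the same order as for a fixed space. We show that the logarithmic price cannot be removed, whatever the unbounded variance function. For the Hermite basis, we find the minimax rates under polynomial growth of the variance, and the procedure attains them.

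**Keywords:** Heteroskedastic regression. Minimax rate. Model averaging. Model selection. Self-normalized inequality.

## 1. Introduction

We observe $(X_i,Y_i)_{1\le i\le n}$, $n\ge2$, with

$$Y_i=b(X_i)+\xi_i,\qquad \xi_i=\sigma(X_i)\varepsilon_i. \tag{1}$$

The $X_i$ are i.i.d. with unknown density $f$. The $\varepsilon_i$ are i.i.d., centered, of variance one and independent of the design. The function $b$ is to be estimated on a possibly non compact set $A$, using least squares estimators $\hat b_m$ on nested spaces $S_m$ of dimension $m$. The function $\sigma\ge0$ may be unbounded.

Our starting point is Comte and Genon-Catalot (2020a), cited below as [CG]. Let $B_m$ be the squared bias of $S_m$, and let $T_m$ and $v_m$ be the trace and the operator norm of $\Psi_m^{-1/2}\Psi_{m,\sigma^2}\Psi_m^{-1/2}$ (see Section 2). For fixed $m$, [CG] bound the risk by a multiple of $B_m+T_m/n$. Their main result, Theorem 3.1, concerns a selected dimension and has the weaker form

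$$\mathbb E\|\hat b_{\hat m}-b\|^2\le C\inf_m\Big\{B_m+\frac{m(v_m+1)}{n}\Big\}+\frac{C'}n. \tag{2}$$

The infimum is over the $m$ such that $m\|\Psi_m^{-1}\|_{\rm op}^2\lesssim n/\log n$. The function $\sigma$ must be known. The theorem requires moments of order $10$ for $\varepsilon_1$, $4$ for $b(X_1)$ and $4+56/\alpha$ for $\sigma(X_1)$. It also requires a bounded $f$ and, for the $\mathbb L^2(dx)$-orthonormal basis $(\varphi_j)$ and some $\alpha\ge1$,

$$\Big\|\sum_{j<m}\varphi_j^2\Big\|_\infty\le c_\varphi^2m,\qquad \|\Psi_m^{-1}\|^2_{\rm op}\ge c^\star m^\alpha,\qquad \sum_m m\|\Psi_m^{-1}\|_{\rm op}e^{-m/12}<\infty. \tag{3}$$

The optimal rate for unbounded $\sigma$ is left there as an open problem.

The homoskedastic case is treated by Baraud (2002), Comte and Genon-Catalot (2020b) and Dussap (2023). For unknown $\sigma$ and a random design, Arlot (2009), Saumard (2013) and Navarro and Saumard (2017) obtain leading constants tending to one, with bounded data and localized bases. Galtchouk and Pergamenshchikov (2009) do so for an equispaced design and the trigonometric basis. With Gaussian errors, Spokoiny and Willrich (2019) calibrate ordered selection by the wild bootstrap. Also with Gaussian errors, Caron Parte et al. (2026) allow an unbounded $\sigma$. Their penalty involves $\max_i\sigma^2(X_i)$, so that their rate loses a power of $n$ when $\sigma(X_1)$ only has polynomial moments. In the Gaussian sequence model with known variances, Cavalier and Golubev (2006) showed that the trace penalty should be enlarged to cover the fluctuations of the noise. Our penalty follows their risk hull principle. We also use the averaging criterion of Hansen (2007), for which Liu and Okui (2013) give asymptotic results under heteroskedasticity.

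We replace (2) by

$$\mathbb E\|\hat b-b\|^2\le\inf_m\Big\{(1+c\delta)\Big(B_m+\frac{T_m}n\Big)+C\,\frac{v_m\log(em(1+v_m))+\Lambda_m}{n}\Big\}+\frac{c(1+\mathbb EY_1^2)}n .$$

Here $\Lambda_m\le T_m$ is a Lindeberg term, which is $o(T_m)$ in regular cases. The function $\sigma$ is unknown, the only moment condition is $\mathbb EY_1^2<\infty$, conditions (3) are dropped, and the square disappears from the stability condition. We need a lower bound on $\mathbb E|\varepsilon_1|$, unless $\sigma$ is known, and we prove that some information of this kind is necessary. To our knowledge, no earlier oracle inequality reaches the variance term $T_m/n$ for general bases when $\sigma$ is unknown and merely square integrable. The main tool is a self-normalized deviation inequality for projections of heavy tailed, non symmetric noise (Lemma 6.2).

Section 2 introduces the variance terms and gives lower bounds on a fixed space. Section 3 contains the procedure, the oracle inequality and the lower bound on the price of adaptation. Section 4 gives minimax rates in the Hermite basis, and Section 5 concludes. Proofs are in Section 6, and the classical inequalities they use are stated in Section 7.

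## 2. Projection estimator on a fixed space

Replacing $Y_i$ by $Y_i\mathbf 1_A(X_i)$, we assume that $b$ and $\sigma$ vanish outside $A$. Throughout the paper we assume

**(H1)** $\mathbb EY_1^2=\mathbb Eb^2(X_1)+\mathbb E\sigma^2(X_1)<\infty$.

We write $\|t\|_f^2=\int t^2f$ and $\|t\|_n^2=n^{-1}\sum_it^2(X_i)$. The Euclidean norm is $|\cdot|$, and $y\circ z$ is the coordinatewise product. When convenient, a function is identified with the vector of its values at $X_1,\dots,X_n$.

### 2.1. Variance terms

Let $S_0=\{0\}$ and $S_m={\rm span}(\varphi_0,\dots,\varphi_{m-1})$, for a finite or infinite sequence of bounded functions supported in $A$. Set

$$\Psi_m=\Big(\int\varphi_j\varphi_kf\Big)_{j,k<m},\qquad \Psi_{m,\sigma^2}=\Big(\int\varphi_j\varphi_k\sigma^2f\Big)_{j,k<m}.$$

We assume that $\Psi_m$ is invertible and put

$$e_m(x)=\Psi_m^{-1/2}(\varphi_0(x),\dots,\varphi_{m-1}(x))',\qquad k_m(x)=|e_m(x)|^2=\sup_{t\in S_m,\|t\|_f=1}t^2(x).$$

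As in Cohen et al. (2013), stability is measured by $K_m$, which has an observable counterpart:

$$K_m=\sup_{t\in S_m\setminus\{0\}}\frac{\|t\|_\infty^2}{\|t\|_f^2}=\|k_m\|_\infty,\qquad \widehat K_m=\sup_{t\in S_m\setminus\{0\}}\frac{\|t\|_\infty^2}{\|t\|_n^2}.$$

Both sequences are nondecreasing and at least $m$. Moreover $K_m\le\|\sum_{j<m}\varphi_j^2\|_\infty\|\Psi_m^{-1}\|_{\rm op}$.

Let $P_m$ be the orthogonal projection of $\mathbb R^n$ onto $\{(t(X_i))_i:t\in S_m\}$. Then $[P_m]_{ii}\le\widehat K_m/n$. If $\widehat K_m<\infty$, the least squares estimator $\hat b_m$ is the unique element of $S_m$ with values $P_mY$. We set $\hat b_0=0$ and

$$B_m=\inf_{t\in S_m}\|b-t\|_f^2,\qquad T_m={\rm Tr}(\Psi_m^{-1}\Psi_{m,\sigma^2})=\int\sigma^2k_mf,\qquad v_m=\sup_{t\in S_m,\|t\|_f=1}\|\sigma t\|_f^2 .$$

Note that $v_m\le T_m\le mv_m$.

### 2.2. Discussion on rates and lower bound

Lower bounds involve the information $\mathcal I(t)=\|t/\sigma\|_f^2$, with $0/0=0$. Define

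$$v_m^-=\sup_{t\in S_m,\|t\|_f=1}\frac1{\mathcal I(t)},\qquad T_m^-=\sup\sum_j\frac1{\mathcal I(t_j)},$$

where the last supremum is over the $\|\cdot\|_f$-orthonormal families of $S_m$. By the Cauchy–Schwarz inequality, $v_m^-\le v_m$ and $T_m^-\le T_m$.

**Proposition 2.1.**

1. *If $\sigma^2S_m\subset S_{m'}$, then $T_{m'}^-\ge T_m$ and $v_{m'}^-\ge v_m$.*
2. *Let $\varepsilon_1\sim\mathcal N(0,1)$. For all $\varrho>0$ and every estimator $\tilde b$, possibly depending on $f$ and $\sigma$,*
$$\sup_{b\in S_m,\ \|b\|_f\le\varrho}\mathbb E_b\|\tilde b-b\|_f^2\ge\Big(\frac n{T_m^-}+\frac{\pi^2}{\varrho^2}\Big)^{-1}.$$

Consider the regularity classes of [CG], with a bound on the norm added:

$$\mathcal W(s,R)=\{b:\ \|b\|_f^2\le R,\ B_l\le Rl^{-s}\text{ for all }l\ge1\}.$$

This class contains the ball of $S_m$ with squared radius $Rm^{-s}$. Hence, for Gaussian noise,

$$\inf_{\tilde b}\sup_{b\in\mathcal W(s,R)}\mathbb E_b\|\tilde b-b\|_f^2\ge\sup_{m\ge1}\Big(\frac n{T_m^-}+\frac{\pi^2m^s}R\Big)^{-1}. \tag{4}$$

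Suppose for instance that $\sigma^2$ is a nonzero polynomial of degree $d$ on $A$ and that the basis is the Hermite or the Laguerre one. Then $\sigma^2S_m\subset S_{m+d}$. Let $m_n$ be the first $m$ such that $T_m/n\ge Rm^{-s}$. The right side of (4) is at least $R(m_n+d)^{-s}/(1+\pi^2)$, while $\inf_m(Rm^{-s}+T_m/n)\le2R(m_n-1)^{-s}$ for large $n$. So, for any design density, no estimator improves on the order of $\inf_m(Rm^{-s}+T_m/n)$.

## 3. Adaptive procedure

We work under either of the following assumptions.

**(H2)** The function $\sigma$ is unknown, and $\mathbb E|\varepsilon_1|\ge\mu$ for a given $\mu\in(0,1]$.

**(H2′)** The function $\sigma$ is known. In this case we put $\mu=1$.

Every noise law satisfies (H2) for some $\mu$. Assumption (H2′) is the setting of [CG].

Fix $\kappa\ge144/\mu^2$ and $\omega\in(0,1/4]$. Let $p_n=\lceil\kappa\log n\rceil$, $D_n=\omega^2n/(25p_n)$ and

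$$\mathcal M_n=\{m\ge1:K_m\le D_n/2\},\qquad \widehat{\mathcal M}_n=\{0\}\cup\{m\ge1:\widehat K_m\le D_n\}.$$

For an integer $p\ge1$ and $z\in\mathbb R^n$, set

$$\mathcal Y_p=\{y\in[-1,1]^n:|y|^2\le p\},\qquad \Gamma_m(z,p)=\max_{y\in\mathcal Y_p}|P_m(y\circ z)|.$$

Let $G_m(z,p)=2\Gamma_m(z,p)$ under (H2), and $G_m(z,p)=\Gamma_m(z,p)+\Gamma_m(\sigma,p)$ under (H2′). Define

$$F_m(z,p)=\Big(\sum_{i=1}^n[P_m]_{ii}z_i^2\Big)^{1/2}+2G_m(z,p).$$

At $z=\xi$, the first term is an empirical version of $\sqrt{T_m}$, and the second plays the role of the Gaussian deviation term $\sqrt{pv_m}$. The constraint $|y_i|\le1$ limits the weight of any single observation. This is why second moments are enough.

The penalty is $\widehat{\rm pen}(m)=2W_m/n$, where $W_0=0$ and

$$W_m=\frac1{1-2\omega}\max_{1\le p\le p_n}\Big(F_m^2(Y-P_mY,p)-\frac{e^{p/\kappa}}{m^2}\Big)_+ . \tag{5}$$

We consider the selected estimator $\hat b_{\hat m}$ and the averaged estimator $\hat b_{\hat w}$, where $\hat b_w=\sum_mw_m\hat b_m$ and

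$$\hat m\in\arg\min_{m\in\widehat{\mathcal M}_n}\big\{\|Y-\hat b_m\|_n^2+\widehat{\rm pen}(m)\big\},\qquad \hat w\in\arg\min_w\Big\{\|Y-\hat b_w\|_n^2+\sum_mw_m\widehat{\rm pen}(m)\Big\}.$$

The second minimum is over the probability vectors on $\widehat{\mathcal M}_n$. Finally, let

$$\ell_m=\log\big(em(1+v_m)\big),\qquad \Lambda_m=\min_{\tau\ge0}\Big\{\ell_m^2\tau+\mathbb E\big(\xi_1^2k_m(X_1)-n\tau\big)_+\Big\}. \tag{6}$$

The choice $\tau=0$ shows that $\Lambda_m\le T_m$.

**Theorem 3.1.** *Assume (H1), and (H2) or (H2′). Let $\|\cdot\|_*$ be either $\|\cdot\|_n$ or $\|\cdot\|_f$. For all $n\ge2$ and $\delta\in[\omega,1/4]$,*

$$\mathbb E\|\hat b_{\hat w}-b\|_*^2\le\inf_{m\in\mathcal M_n}\Big\{(1+c\delta)\Big(B_m+\frac{T_m}n\Big)+C\,\frac{v_m\ell_m+\Lambda_m}n\Big\}+\frac{c(1+\mathbb EY_1^2)}n. \tag{7}$$

*Moreover, both $\tilde b=\hat b_{\hat w}$ and $\tilde b=\hat b_{\hat m}$ satisfy*

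$$\mathbb E\|\tilde b-b\|_*^2\le C_1\inf_{m\in\mathcal M_n}\Big\{B_m+\frac{T_m+v_m\ell_m}n\Big\}+\frac{c(1+\mathbb EY_1^2)}n. \tag{8}$$

*The constant $c$ is numerical, $C$ depends only on $(\kappa,\delta)$, and $C_1$ depends only on $\kappa$.*

**Comparison with (2).** Under the assumptions of [CG], inequality (8) implies a bound of the form (2) with a numerical $C$. To see this, use (H2′) with $\kappa=144$ and $\omega=1/4$, and write $a_m=\|\Psi_m^{-1}\|_{\rm op}$. By (3),

$$K_m^4\lesssim(ma_m)^4\le(ma_m^2)^3/c^\star.$$

Thus $K_m=O(n^{3/4})$ on the collection of [CG], which is therefore contained in $\mathcal M_n$ for large $n$. Smaller $n$ are absorbed in $C'$ by (15) below. Next, (3) gives $v_m\le K_m\mathbb E\sigma^2(X_1)=O(e^{m/12})$. So $\ell_m\le m$ for large $m$, and $T_m+v_m\ell_m\le2mv_m+O(1)$. Section 4 gives examples where (8) improves on (2) by a power of $n$.

**The leading constant.** Taking $\tau=uT_m/\ell_m^2$ in (6) gives, for all $u>0$,

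$$\frac{\Lambda_m}{T_m}\le u+\mathbb E\Big[\varepsilon_1^2\,\mathbf 1\Big\{\varepsilon_1^2>\frac{u\,nT_m}{\ell_m^2\|\sigma^2k_m\|_\infty}\Big\}\Big].$$

The constants in (7) do not depend on $\omega$, so we may let $\omega\to0$ with $n$. Then, along any sequence $m\in\mathcal M_n$ such that

$$1+v_m\ell_m=o(T_m),\qquad \ell_m^2\|\sigma^2k_m\|_\infty=o(nT_m), \tag{9}$$

the risk of $\hat b_{\hat w}$ is at most $(1+o(1))(B_m+T_m/n)$.

**Computation.** Let $M={\rm diag}(z)P_m{\rm diag}(z)$. By the $\pi/2$ theorem of Nesterov (1998), the value of the semidefinite program

$$\max\{{\rm Tr}(MZ):Z\succeq0,\ Z_{ii}\le1,\ {\rm Tr}Z\le p\}$$

lies between $\Gamma_m^2(z,p)$ and $(\pi/2)\Gamma_m^2(z,p)$. It can be used in (5). This only increases $W_m$, so Lemma 6.3 is unaffected, and it only changes the constants in Lemma 6.6.

We now show that the logarithmic term is a real cost. The phenomenon is the one found by Lepski (1990) and Brown and Low (1996) in pointwise estimation.

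**Theorem 3.2.** *Let $\varepsilon_1\sim\mathcal N(0,1)$, and let estimators depend on $f$ and $\sigma$.*

1. *Suppose that $\mathbb E_0\|\tilde b\|_f^2\le\beta/n$ and $v_m^-\ge e^4\beta>0$. Then there is $b\in S_m$ such that*
$$\mathbb E_b\|\tilde b-b\|_f^2\ge\frac{\|b\|_f^2}{16}=\frac{v_m^-\log(v_m^-/\beta)}{16\,n}.$$
2. *For every $f$ and every $\sigma\in\mathbb L^2(f)$ that is not essentially bounded, there are nested spaces with $v_m^-\asymp v_m\asymp T_m\to\infty$ and $\ell_m\asymp\log v_m$ as $m\to\infty$. For these spaces, there is no sequence of estimators and no constant $C$ such that*
$$\mathbb E_b\|\tilde b-b\|_f^2\le C\inf_{m\in\mathcal M_n}(B_m+T_m/n)+C/n \tag{10}$$
*for all large $n$ and all $b$ with $\|b\|_\infty\le1$.*

Suppose that $\sigma$ is bounded away from zero on $A$, so that $T_m\gtrsim m$. Since $v_m\log m\le m+v_m\log(1+v_m)$, the variance term in (8) has order $T_m+v_m\log(1+v_m)$. Proposition 2.1 and Theorem 3.2 give the two corresponding lower bounds. In this case, the pure trace inequality (10) can be achieved for all nested collections if and only if $\sigma$ is bounded.

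Finally, one cannot dispense with both (H2) and (H2′). The argument is in the spirit of the impossibility results of Devroye et al. (2016).

**Proposition 3.1.** *Fix $\kappa,\omega,c,C_1$. For large $n$, there are spaces $S_1\subset S_2$ and a design for which no estimator satisfies (8) in the norm $\|\cdot\|_f$ simultaneously for all $b,\sigma$ obeying (H1) and all centered noise laws of variance one.*

## 4. Examples

Let $A=\mathbb R$ and let $\varphi_j=h_j$ be the Hermite functions. Then $S_m$ consists of the functions $g(x)e^{-x^2/2}$ with $g$ a polynomial of degree less than $m$. We assume the following.

**(E1)** $f(x)\asymp(1+|x|)^{-\nu}$ for some $\nu>1$.

**(E2)** For some $\gamma\in(-1/2,(\nu-1)/2)$, $r>1$ and $d\in\mathbb N$,

$$\int_{-a}^a\sigma^{2r}\lesssim a^{1+2\gamma r}\ \ (a\ge1),\qquad \sigma^2(x)\gtrsim|x|^{2\gamma}\ \ (|x|\ge1),\qquad \sigma^2(x)\gtrsim x^{2d}\ \ (|x|\le1).$$

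Summing over dyadic intervals shows that $\mathbb E\sigma^2(X_1)<\infty$. No smoothness of $f$ or $\sigma$ is required.

**Theorem 4.1.** *Under (E1) and (E2), as $m\to\infty$,*

$$K_m\lesssim m^{(1+\nu)/2},\qquad T_m^-\asymp T_m\asymp m^{1+\gamma},\qquad v_m\lesssim m^{\gamma+1/r}. \tag{11}$$

*Let $s>(\nu-1)/2-\gamma$ and fix $\kappa,\omega$. Under (H2) or (H2′), both estimators of Theorem 3.1 satisfy*

$$\sup_{b\in\mathcal W(s,R)}\mathbb E_b\|\tilde b-b\|_f^2\lesssim n^{-s/(s+1+\gamma)}.$$

*For Gaussian noise, this is the minimax rate on $\mathcal W(s,R)$, even if $f$ and $\sigma$ are known.*

This answers the question of [CG] for these designs and variances. Under (H2), the estimators use none of $s,R,\gamma,\nu$.

- For $\sigma^2(x)=(1+x^2)^\gamma$ with $\gamma>0$, the growth of the variance slows the optimal rate. The case $\gamma=1$, a variance function used in the simulations of [CG], gives $n^{-s/(s+2)}$. By (22) below, $\|\sigma^2k_m\|_\infty\lesssim m^\gamma K_m$, so (9) holds whenever $m\to\infty$ in $\mathcal M_n$.
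- For the same function with $-1/2<\gamma<0$, the optimal rate is faster than $n^{-s/(s+1)}$, which is the best that (2) can give.
- For $\sigma^2(x)=1+|x|^{-\beta}$ with $0<\beta<1$, we have $\gamma=0$ and the rate is $n^{-s/(s+1)}$. Here $v_m\gtrsim m^{\beta/2}$ (see Section 6.5), so (2) gives at best $n^{-s/(s+1+\beta/2)}$.

## 5. Concluding remarks

The variance term $T_m/n$ of a fixed space can be reached adaptively, without knowing $\sigma$ and under second moments. The extra cost is the variance in the noisiest direction times a logarithm. It is negligible in the examples of Section 4, and it cannot be avoided in general.

Some points remain open. Our lower bounds match the upper bounds when $T_m^-$ and $v_m^-$ are comparable to $T_m$ and $v_m$, possibly after a shift of the index. We do not determine the minimax rate for an arbitrary $\sigma$. We do not know whether $\Lambda_m$, which only affects the leading constant, can be removed from (7). Lastly, the numerical constants are far from optimized and would have to be calibrated in practice.

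## 6. Proofs

In Section 6.2, $c$ denotes numerical constants and $C$ denotes constants depending only on $(\kappa,\delta)$. Their values may change from line to line.

### 6.1. Proof of Proposition 2.1

(1) Choose an orthonormal basis $(t_j)$ of $(S_m,\|\cdot\|_f)$ with $\langle\sigma t_j,\sigma t_k\rangle_f=s_j\mathbf 1_{j=k}$. Then $T_m=\sum_js_j$ and $v_m=\max_js_j$. For $s_j>0$, let $u_j=\sigma^2t_j/\sqrt{s_j}\in S_{m'}$. These functions are orthonormal for the quadratic form $\mathcal I$, and $\|u_j\|_f^2\ge\langle u_j,t_j\rangle_f^2=s_j$. This gives $v_{m'}^-\ge v_m$.

An orthogonal transformation of the family $(u_j)$ makes it orthogonal in $\mathbb L^2(f)$ as well, and leaves $\sum_j\|u_j\|_f^2$ unchanged. Normalizing the new family gives $T_{m'}^-\ge\sum_j\|u_j\|_f^2\ge T_m$.

(2) Let $(t_j)$ be orthonormal in $S_m$ with $\mathcal I_j=\mathcal I(t_j)<\infty$. Put $T=\sum_j1/\mathcal I_j$ and $\varrho_j^2=\varrho^2/(T\mathcal I_j)$. The functions $b=\sum_j\theta_jt_j$ with $|\theta_j|\le\varrho_j$ satisfy $\|b\|_f\le\varrho$, and the Fisher information for $\theta_j$ is $n\mathcal I_j$. Give the $\theta_j$ independent priors as in (T5), and apply (T5) to each coordinate given the others. By Bessel's inequality, the Bayes risk is at least

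$$\sum_j\frac1{n\mathcal I_j+\pi^2/\varrho_j^2}=\Big(\frac nT+\frac{\pi^2}{\varrho^2}\Big)^{-1}.\qquad\square$$

### 6.2. Proof of Theorem 3.1

We may assume that $\mathcal M_n$ is not empty. We write $\mathbb P_X$ and $\mathbb E_X$ for conditioning on the design, and set

$$N_k=|P_k\xi|^2,\qquad Q_k=\sum_i[P_k]_{ii}\xi_i^2,\qquad \widehat B_k=|b-P_kb|^2 .$$

Then $|P_kY-b|^2=\widehat B_k+N_k$ and $\mathbb E\widehat B_k\le nB_k$.

#### 6.2.1. Self-normalized inequalities

Let $|z|_{(p)}=\max_{y\in\mathcal Y_p}\langle y,z\rangle$. Up to constants, this is the $K$-functional used by Montgomery-Smith (1990) for Rademacher sums. For i.i.d. summands, sub-Gaussian self-normalized bounds without symmetry go back to Giné et al. (1997).

**Lemma 6.1.** *Let $a\in\mathbb R^n$ be fixed and $z=a\circ\varepsilon$. Then*

$$\mathbb P\Big(\sum_iz_i>|z|_{(p)}+|a|_{(p)}\Big)\le2e^{-p/6}.$$

*If $\mathbb E|\varepsilon_1|\ge\mu$, then also*

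$$\mathbb P\Big(\sum_iz_i>2|z|_{(p)}\Big)\le3e^{-\mu^2p/24}.$$

*Proof.* If $a$ has at most $p$ nonzero coordinates, then $\sum_iz_i\le|z|_{(p)}$. Otherwise, by continuity, there is $\lambda>0$ such that $y_i=\min(1,|a_i|/\lambda)$ satisfies $\sum_iy_i^2=q:=p/2$. Let $J=\{i:|a_i|\ge\lambda\text{ or }z_i>\lambda\}$. Then

$$\sum_iz_i\le\sum_{i\in J}|z_i|+S,\qquad S=\sum_{i:|a_i|<\lambda}\min(z_i,\lambda).$$

Chebyshev's inequality gives $\mathbb P(i\in J)\le y_i^2$. By (T1), $J$ has at most $p$ elements outside an event of probability $e^{-p/6}$, and then the first sum is at most $|z|_{(p)}$.

The terms of $S$ are at most $\lambda$ and have nonpositive means. Their second moments sum to at most $\lambda^2q$. By (T1), for $0<s\le1$,

$$\mathbb P(S>s\lambda q)\le e^{-3s^2q/8}.$$

Since $\lambda q\le\sum_iy_i|a_i|\le|a|_{(p)}$, the choice $s=1$ proves the first claim.

For the second claim, take $s=\mu/2$ and note that $|z|_{(p)}\ge\sum_iy_i|z_i|\ge\lambda\sum_iy_i^2|\varepsilon_i|$. By the lower tail bound in (T1), the last expression is at least $\lambda\mu q/2$ outside an event of probability $e^{-\mu^2q/8}$. Each of the three exceptional probabilities is at most $e^{-\mu^2p/24}$. $\square$

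Let $I\subset\{1,\dots,n\}$ and let $u$ be in the range of $P_k$. For every $z$, we have $|u\circ\mathbf 1_I\circ z|_{(p)}\le|u|\Gamma_k(z,p)$. As $\mu^2/24\ge6/\kappa$, Lemma 6.1 shows that, under (H2) or (H2′), for $I$ and $u$ fixed given the design,

$$\mathbb P_X\big(\langle\mathbf 1_I\circ\xi,u\rangle>|u|\,G_k(\xi,p)\big)\le3e^{-6p/\kappa}. \tag{12}$$

The exceptional event supplied by Lemma 6.1 only involves $(\varepsilon_i)_{i\in I}$. So (12) remains true if $u$ also depends on $(\varepsilon_i)_{i\notin I}$.

**Lemma 6.2.** *For all $k,p\ge1$, $\ \mathbb P_X\big(|P_k\xi|>F_k(\xi,p)\big)\le972\,e^{-6p/\kappa}$.*

*Proof.* Let $\eta$ be a vector of i.i.d. uniform signs, independent of the data. Put $I=\{i:\eta_i=1\}$, $u=P_k(\mathbf 1_{I^c}\circ\xi)$ and $N^\eta=|P_k(\eta\circ\xi)|^2$. Then

$$N_k-N^\eta=4\langle\mathbf 1_I\circ\xi,u\rangle,\qquad 2|u|=|P_k\xi-P_k(\eta\circ\xi)|\le\sqrt{N_k}+\sqrt{N^\eta}.$$

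Applying (12) given $\eta$, we get

$$\mathbb P_X\big(\sqrt{N_k}>\sqrt{N^\eta}+2G_k(\xi,p)\big)\le3e^{-6p/\kappa}.$$

Given the data, $Z=N^\eta-Q_k$ is a centered polynomial of degree two in $\eta$. By (T3) and Hölder's inequality,

$$\|Z\|_2\le9\|Z\|_1=18\,\mathbb E_\eta Z_-\le18\|Z\|_2\,\mathbb P_\eta(Z<0)^{1/2}.$$

Hence $\mathbb P_\eta(N^\eta\le Q_k)\ge1/324$, which also holds if $Z\equiv0$. Since $F_k(\xi,p)=\sqrt{Q_k}+2G_k(\xi,p)$, Fubini's theorem gives the result. $\square$

#### 6.2.2. The penalty dominates the noise

Let $k\in\widehat{\mathcal M}_n$ and $p\le p_n$. For $y\in\mathcal Y_p$,

$$|P_k(y\circ z)|\le\sum_i|y_iz_i|[P_k]_{ii}^{1/2}\le\sqrt{pD_n/n}\,|z|.$$

So $F_k(\cdot,p)$ is Lipschitz with constant $5\sqrt{p_nD_n/n}=\omega$. As $Y-P_kY-\xi=b-P_kY$, we obtain

$$|F_k(Y-P_kY,p)-F_k(\xi,p)|\le\omega(\widehat B_k+N_k)^{1/2}. \tag{13}$$

**Lemma 6.3.** *There is a random variable $\Theta\ge0$ with $\mathbb E\Theta\le c(1+\mathbb E\sigma^2(X_1))$ such that*

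$$N_k\le W_k+4\omega\widehat B_k+\Theta\qquad\text{for all }k\in\widehat{\mathcal M}_n. \tag{14}$$

*Proof.* The case $k=0$ is trivial. For $k\ge1$, let $\pi_k$ be the smallest $p\ge1$ with $\sqrt{N_k}\le F_k(\xi,p)$. It is at most $n$. Define

$$\Theta=\sum_{1\le k\le n}\Big(\frac{2e^{\pi_k/\kappa}}{k^2}+N_k\mathbf 1_{\pi_k>p_n}\Big).$$

If $\pi_k>p_n$, then (14) is clear. Otherwise, (13) and the inequality $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$ give

$$(1-2\omega)W_k+\frac{e^{\pi_k/\kappa}}{k^2}\ge F_k^2(Y-P_kY,\pi_k)\ge N_k-2\omega(\widehat B_k+N_k),$$

which implies (14).

By Lemma 6.2, $\mathbb P_X(\pi_k>p)\le972e^{-6p/\kappa}$. Thus $\mathbb Ee^{\pi_k/\kappa}\le c$ and $\mathbb P_X(\pi_k>p_n)\le972n^{-6}$.

It remains to bound $\mathbb E_X[N_k\mathbf 1_{\pi_k>p_n}]$ with second moments only. Let $U_k=N_k-Q_k$. We have $\Gamma_k^2(\xi,1)\ge\max_i[P_k]_{ii}\xi_i^2\ge Q_k/n$. On $\{\pi_k>p_n\}$ it follows that $N_k\ge(1+4/n)Q_k$, and so $N_k\le(1+n/4)U_k\le nU_k$. Moreover,

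$$\mathbb E_XU_k^2=2\sum_{i\ne j}[P_k]_{ij}^2\sigma^2(X_i)\sigma^2(X_j)\le2n^2\|\sigma\|_n^4.$$

By the Cauchy–Schwarz inequality, $\mathbb E_X[N_k\mathbf 1_{\pi_k>p_n}]\le c\|\sigma\|_n^2/n$. Summing over $k\le n$ ends the proof. $\square$

#### 6.2.3. The design

Let $M=\max\{m:K_m\le2D_n\}$, so that $M\le n$. Define

$$\Omega=\big\{|\|t\|_n^2-\|t\|_f^2|\le\omega\|t\|_f^2\text{ for all }t\in S_M\big\}\cap\{\widehat K_{M+1}>D_n\}.$$

The second condition is omitted if $S_M$ is the last space. On $\Omega$ we have $\mathcal M_n\subset\widehat{\mathcal M}_n\subset\{0,\dots,M\}$.

**Lemma 6.4.** *For every $i$, $\ \mathbb P(\Omega^c\mid X_i)\le n^{-2}$ almost surely.*

*Proof.* The first condition reads $\|n^{-1}\sum_je_M(X_j)e_M(X_j)'-{\rm Id}\|_{\rm op}\le\omega$. Replacing $X_i$ by an independent copy changes this matrix by at most $2D_n/n\le\omega/2$ in norm. By (T2) with $s=\omega/2$, the conditional probability of failure is at most $2n\exp(-\omega^2n/(24D_n))\le2ne^{-p_n}$.

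Since $K_{M+1}>2D_n$, there is a fixed $t\in S_{M+1}$ with $\|t\|_\infty=1$ and $n\|t\|_f^2\le q:=n/(2D_n)$. If $\widehat K_{M+1}\le D_n$, then $\sum_{j\ne i}t^2(X_j)\ge2q-1\ge3q/2$. By (T1), this has probability at most $e^{-q/12}\le e^{-p_n}$. Finally, $(2n+1)e^{-p_n}\le n^{-2}$. $\square$

Both estimators satisfy, on the whole probability space,

$$\|\tilde b\|_n\le\|Y\|_n,\qquad \|\tilde b\|_f^2\le\|\tilde b\|_\infty^2\le D_n\|Y\|_n^2. \tag{15}$$

By Lemma 6.4,

$$\mathbb E[Y_i^2\mathbf 1_{\Omega^c}]=\mathbb E[(b^2+\sigma^2)(X_i)\mathbf 1_{\Omega^c}]\le n^{-2}\mathbb EY_1^2.$$

Therefore, in both norms,

$$\mathbb E[\|\tilde b-b\|_*^2\mathbf 1_{\Omega^c}]\le4\,\mathbb EY_1^2/n. \tag{16}$$

#### 6.2.4. The size of the penalty

The next lemma uses symmetrization and contraction in the way that is customary in robust mean estimation; see Lugosi and Mendelson (2019).

**Lemma 6.5.** *Let $Z_1,\dots,Z_n$ be independent random vectors and $\tau\ge0$. Assume that*

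$$\Big\|\sum_i\mathbb EZ_iZ_i'\Big\|_{\rm op}\le v,\qquad \sum_i\mathbb E|Z_i|^2\le T,\qquad \sum_i\mathbb E(|Z_i|^2-\tau)_+\le\Lambda.$$

*For every $\lambda>0$, there is a random variable $H\ge0$ such that*

$$\max_{y\in\mathcal Y_p}\Big|\sum_iy_iZ_i\Big|\le\lambda p+H\ \text{ for all }p,\qquad \mathbb EH^2\le c\Big(\frac{v^2+\tau T}{\lambda^2}+\Lambda\Big).$$

*Proof.* The Huber function $\psi(x)=\max_{|y|\le1}(yx-\lambda y^2)$ is 1-Lipschitz and satisfies $0\le\psi(x)\le x^2/(4\lambda)$. The first inequality holds with $H=\sup_{|u|\le1}\sum_i\psi(u'Z_i)$.

Let $Z_i^-=Z_i\mathbf 1_{|Z_i|^2\le2\tau}$ and $Z_i^+=Z_i-Z_i^-$. Since $\psi(u'Z_i)=\psi(u'Z_i^-)+\psi(u'Z_i^+)$, we have $H\le(2v+\Delta_1)/(4\lambda)+\Delta_2$, where

$$\Delta_1=\Big\|\sum_i\big(Z_i^-(Z_i^-)'-\mathbb EZ_i^-(Z_i^-)'\big)\Big\|_{\rm op},\qquad \Delta_2=\sup_{|u|\le1}\Big|\sum_i\big(\psi(u'Z_i^+)-\mathbb E\psi(u'Z_i^+)\big)\Big|.$$

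Bounding the operator norm by the Frobenius norm gives $\mathbb E\Delta_1^2\le\sum_i\mathbb E|Z_i^-|^4\le2\tau T$. By (T4) and $x\mathbf 1_{x>2\tau}\le2(x-\tau)_+$, we get $\mathbb E\Delta_2^2\le16\sum_i\mathbb E|Z_i^+|^2\le32\Lambda$. $\square$

From now on, $m\in\mathcal M_n$ is fixed. For $0\le k<m$, let $g_k=(P_m-P_k)b$. With $0/0=0$, set

$$\zeta=\max_{0\le k<m}\frac{(-\langle\xi,g_k\rangle)_+}{|g_k|},\qquad E_m=v_m\ell_m+\sqrt{\Lambda_mT_m}.$$

**Lemma 6.6.** *We have $\mathbb E[N_m\mathbf 1_\Omega]\le2T_m$, $\ \mathbb E[\zeta^2\mathbf 1_\Omega]\le CE_m$ and*

$$\mathbb E[W_m\mathbf 1_\Omega]\le(1+c\delta)T_m+c\delta nB_m+CE_m.$$

*Proof.* On $\Omega$, the empirical Gram matrix of $S_m$ dominates $(1-\omega)\Psi_m$. Hence, for all $z\in\mathbb R^n$,

$$|P_mz|^2\le\frac1{(1-\omega)n}\Big|\sum_iz_ie_m(X_i)\Big|^2. \tag{17}$$

It follows that $\mathbb E[N_m\mathbf 1_\Omega]$ and $\mathbb E[Q_m\mathbf 1_\Omega]$ are at most $T_m/(1-\omega)\le(1+2\delta)T_m$.

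Let $\tau$ attain the minimum in (6), so that $\ell_m^2\tau\le\Lambda_m\le T_m$. Put $\lambda^2=(v_m+\sqrt{\tau T_m})/\ell_m$. Lemma 6.5 applies with $(v,T,\Lambda)=(v_m,T_m,\Lambda_m)$ to the vectors $\xi_ie_m(X_i)/\sqrt n$. By Jensen's inequality given $X_i$, it also applies to the vectors $\sigma(X_i)e_m(X_i)/\sqrt n$. Let $H$ be the sum of the two variables it provides. With (17), we obtain

$$G_m(\xi,p)\le c(\lambda p+H)\ \text{ on }\Omega\text{ for all }p,\qquad \lambda^2\ell_m^2+\mathbb EH^2\le cE_m. \tag{18}$$

If $T_m=0$, all these vectors vanish almost surely and (18) holds with $\lambda=H=0$.

Let $\pi$ be the smallest $p\ge1$ with $\zeta\le G_m(\xi,p)$. By (12) and a union bound, $\mathbb P(\pi>p)\le3me^{-6p/\kappa}$, so $\mathbb E\pi^2\le C\ell_m^2$. Taking $p=\pi$ in (18) gives the bound on $\zeta$.

By (13), (18) and $\omega\le\delta$, on $\Omega$ and for $p\le p_n$,

$$\begin{aligned}F_m^2(Y-P_mY,p)&\le(1+\delta)F_m^2(\xi,p)+2\delta(\widehat B_m+N_m)\\&\le(1+\delta)^2Q_m+2\delta(\widehat B_m+N_m)+CH^2+C\lambda^2p^2.\end{aligned}$$

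Now $m^2\lambda^2\le2m^3v_m\le e^{3\ell_m}$. Therefore

$$C\lambda^2p^2-\frac{e^{p/\kappa}}{m^2}\le\lambda^2\big(Cp^2-e^{p/\kappa-3\ell_m}\big).$$

The right side is negative once $p/\ell_m$ exceeds a constant depending only on $(\kappa,\delta)$. So it is at most $C\lambda^2\ell_m^2$ for all $p$. As $(1-2\omega)^{-1}\le1+4\delta$, we conclude that, on $\Omega$,

$$W_m\le(1+c\delta)Q_m+c\delta(\widehat B_m+N_m)+C(H^2+\lambda^2\ell_m^2).$$

Taking expectations ends the proof. $\square$

#### 6.2.5. Pathwise inequalities

**Lemma 6.7.** *On $\Omega$,*

$$n\|\hat b_{\hat w}-b\|_n^2\le(1+4\delta)\widehat B_m+(1+10\delta)W_m+10\delta N_m+\zeta^2/\delta+\Theta,$$

$$n\|\hat b_{\hat m}-b\|_n^2\le11\widehat B_m+4W_m+2N_m+4\Theta.$$

*Proof.* Write $\Pi=\sum_k\hat w_kP_k=P_m+\Pi_+-\Pi_-$, where

$$\Pi_+=\sum_{k>m}\hat w_k(P_k-P_m),\qquad \Pi_-=\sum_{k<m}\hat w_k(P_m-P_k).$$

These matrices commute, and $0\preceq\Pi_-\preceq P_m$, $\ 0\preceq\Pi_+\preceq{\rm Id}-P_m$. If $\hat w_k>0$, moving weight from $k$ to $m$ cannot decrease the criterion. Hence

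$$Y'({\rm Id}-\Pi)(P_m-P_k)Y\le W_m-W_k. \tag{19}$$

Averaging (19) with the weights $\hat w_k$ gives

$$|\Pi_-Y|^2+|\Pi_+Y|^2\le Y'\Pi_+Y+W_m-\sum_k\hat w_kW_k.$$

The decomposition $\Pi Y-b=(P_m\xi-\Pi_-Y)+(\Pi_+Y-({\rm Id}-P_m)b)$ is orthogonal, so

$$|\Pi Y-b|^2=\widehat B_m+N_m+|\Pi_-Y|^2+|\Pi_+Y|^2-2\xi'\Pi_-Y-2b'\Pi_+Y.$$

We also have

$$Y'\Pi_+Y-2b'\Pi_+Y=\xi'\Pi_+\xi-b'\Pi_+b,\qquad N_m+\xi'\Pi_+\xi-\xi'\Pi_-\xi=\sum_k\hat w_kN_k.$$

Combining these relations and dropping $-b'\Pi_+b-\xi'\Pi_-\xi\le0$, we get

$$|\Pi Y-b|^2\le\widehat B_m+W_m+\sum_k\hat w_k(N_k-W_k)-2\xi'\Pi_-b. \tag{20}$$

By (14), the sum in (20) is at most $4\delta(\widehat B_m+b'\Pi_-b)+\Theta$. For the last term,

$$-2\xi'\Pi_-b\le2\zeta\sum_{k<m}\hat w_k|g_k|\le\delta\,b'\Pi_-b+\zeta^2/\delta.$$

It remains to bound $b'\Pi_-b$ when $\Pi_-\ne0$. Let $k<m$ be the smallest index with $\hat w_k>0$. By nestedness, $({\rm Id}-\Pi)(P_m-P_k)=\Pi_-$, so (19) gives $Y'\Pi_-Y\le W_m$. Thus $b'\Pi_-b\le2W_m+2N_m$, and the first inequality follows.

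We turn to $\hat m$. If $\hat m<m$, then $|(P_m-P_{\hat m})Y|^2\le2W_m$, and

$$|P_{\hat m}Y-b|^2=\widehat B_m+|P_m\xi-(P_m-P_{\hat m})Y|^2\le\widehat B_m+2N_m+4W_m.$$

If $\hat m\ge m$, then $\widehat B_{\hat m}\le\widehat B_m$ and

$$2W_{\hat m}\le2W_m+|(P_{\hat m}-P_m)Y|^2\le2W_m+3\widehat B_m+\tfrac32N_{\hat m}.$$

By (14), $N_{\hat m}\le W_{\hat m}+\widehat B_m+\Theta$. Hence $N_{\hat m}\le4W_m+10\widehat B_m+4\Theta$, and the loss $\widehat B_{\hat m}+N_{\hat m}$ obeys the stated bound. $\square$

#### 6.2.6. End of the proof

Lemmas 6.3, 6.6 and 6.7 give

$$n\,\mathbb E[\|\hat b_{\hat w}-b\|_n^2\mathbf 1_\Omega]\le(1+c\delta)(nB_m+T_m)+CE_m+c(1+\mathbb EY_1^2).$$

Since $C\sqrt{\Lambda_mT_m}\le\delta T_m+C^2\Lambda_m/\delta$, this and (16) prove (7) for the empirical norm. The same lemmas with $\delta=1/4$, together with $\Lambda_m\le T_m$, prove (8) for the empirical norm.

For the integral norm, let $\tilde b$ be either estimator and let $b_m$ be the $\mathbb L^2(f)$ projection of $b$ onto $S_m$. Put $g=b-b_m$, $t=\tilde b-b_m$ and

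$$\Delta=\Big|\frac1n\sum_ig(X_i)e_M(X_i)-\mathbb E[g(X_1)e_M(X_1)]\Big|.$$

Then $\mathbb E\Delta^2\le K_MB_m/n\le\omega^2B_m$. On $\Omega$ we have $t\in S_M$, so

$$\|t-g\|_f^2-\|t-g\|_n^2\le\omega\|t\|_f^2+2\Delta\|t\|_f+\|g\|_f^2-\|g\|_n^2.$$

Here $2\Delta\|t\|_f\le\omega\|t\|_f^2+\Delta^2/\omega$ and $\|t\|_f^2\le3(\|t-g\|_n^2+\|g\|_n^2)$. By Lemma 6.4,

$$\mathbb E[(\|g\|_f^2-\|g\|_n^2)\mathbf 1_\Omega]=\mathbb E[(\|g\|_n^2-\|g\|_f^2)\mathbf 1_{\Omega^c}]\le n^{-2}\mathbb EY_1^2.$$

Consequently,

$$\mathbb E[\|\tilde b-b\|_f^2\mathbf 1_\Omega]\le(1+6\omega)\,\mathbb E[\|\tilde b-b\|_n^2\mathbf 1_\Omega]+7\omega B_m+n^{-2}\mathbb EY_1^2.$$

With (16) and $\omega\le\delta$, this proves (7) and (8) for $\|\cdot\|_f$. $\square$

### 6.3. Proof of Theorem 3.2

(1) The supremum defining $v_m^-$ is attained at some $t$, because $\mathcal I$ is a positive definite quadratic form on the subspace of $S_m$ where it is finite. Let $L=\log(v_m^-/\beta)\ge4$, $\theta^2=v_m^-L/n$ and $b=\theta t$. The Kullback divergence of $\mathbb P_b$ from $\mathbb P_0$ equals $n\theta^2\mathcal I(t)/2=L/2$.

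Let $\mathcal E=\{\|\tilde b\|_f\ge\theta/2\}$. By Markov's inequality, $\mathbb P_0(\mathcal E)\le4e^{-L}/L\le e^{-L}$. The data processing inequality gives $L/2\ge L\,\mathbb P_b(\mathcal E)-\log2$, so $\mathbb P_b(\mathcal E)\le3/4$. On $\mathcal E^c$ the loss at $b$ is at least $\theta^2/4$, which proves the claim.

(2) There are integers $0\le i_1<i_2<\cdots$ such that the sets $A_j=\{4^{i_j}\le\sigma^2<4^{i_j+1}\}$ have positive probability. Take $S_m={\rm span}(\mathbf 1_{A_1},\dots,\mathbf 1_{A_m})$. Then

$$4^{i_m}\le v_m^-\le v_m\le T_m\le6\cdot4^{i_m},\qquad i_m\ge m-1,$$

which gives the stated orders.

If (10) held, the hypothesis on $\tilde b$ in part (1) would hold with $\beta=C(T_1+1)$. Fix $m$ so large that $v_m^-\ge e^4\beta$ and $v_m^-\log(v_m^-/\beta)>16C(T_m+1)$. For large $n$, we have $m\in\mathcal M_n$, and the function $b$ of part (1) satisfies $\|b\|_\infty^2\le K_m\|b\|_f^2\le1$. Its risk exceeds $C(T_m+1)/n$ although $B_m=0$. This contradicts (10). $\square$

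### 6.4. Proof of Proposition 3.1

Let $X_1$ be uniform on $[0,1]$ and $q=n^{-1/2}$. Take $\varphi_0=\mathbf 1_{(q,1]}$ and $\varphi_1=\mathbf 1_{[0,q]}$. For large $n$, $K_2=\sqrt n$ and $\{1,2\}\subset\mathcal M_n$. Consider two laws.

Under $\mathbb P_1$, $b=q^{-1/2}\varphi_1$ and $\sigma=0$. Inequality (8) with $m=2$ gives a risk $O(1/n)$. As $\|b\|_f=1$, we get $\mathbb P_1(\|\tilde b\|_f<1/2)\to0$.

Under $\mathbb P_0$, $b=0$ and $\sigma=q^{-1}\sqrt{1-q}\,\varphi_1$. The noise equals $\sqrt{q/(1-q)}$ with probability $1-q$, and $-\sqrt{(1-q)/q}$ otherwise. Here $B_1=T_1=0$ and $\mathbb EY_1^2\le\sqrt n$. Inequality (8) with $m=1$ gives a risk $O(n^{-1/2})$, so $\mathbb P_0(\|\tilde b\|_f\ge1/2)\to0$.

If the two samples are built on the same design, they coincide with probability $(1-q^2)^n\to e^{-1}$. The two limits above are therefore incompatible. $\square$

### 6.5. Proof of Theorem 4.1

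In this proof, constants may depend on $f$ and $\sigma$, but not on $m$ or $x$.

*Two bounds on $k_m$.* Mehler's formula (Szegő, 1975) states that

$$\sum_j\rho^jh_j^2(x)=(\pi(1-\rho^2))^{-1/2}\exp\Big(-\frac{1-\rho}{1+\rho}x^2\Big).$$

With $\rho=m/(m+1)$, it yields $\|t\|_\infty^2\lesssim\sqrt m\int t^2$ on $S_m$. For $t\in S_m$ and fixed $x$, the function $y\mapsto t(y)e^{-(y-x)^2/2}$ is an element of $S_m$ in the variable $\sqrt2(y-x/2)$. Hence

$$t^2(x)\lesssim\sqrt m\int t^2(y)e^{-(y-x)^2}dy.$$

By (E1), $f(x)e^{-(y-x)^2}\lesssim f(y)$. Therefore

$$k_m(x)f(x)\lesssim\sqrt m\qquad\text{for all }x. \tag{21}$$

Let $J=[\sqrt m,2\sqrt m]$ and let $g$ be a polynomial of degree less than $m$. Expand $g$ in the Legendre polynomials of $J$. The standard Legendre polynomial of degree $j$ is bounded at $u$ by $(2\max(1,|u|))^j$, so

$$g^2(x)\le C^m(1+x^2/m)^m\int_Jg^2.$$

On $J$ we have $e^{-y^2}f(y)\ge C^{-m}$. Thus $k_m(x)\le C^m(1+x^2/m)^me^{-x^2}$, and there is $a_0\ge2$ such that

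$$k_m(x)\le e^{-x^2/2}\qquad\text{for }|x|\ge a_0\sqrt m. \tag{22}$$

*Upper bounds in (11).* The bound on $K_m$ follows from (21), (22) and (E1). By Hölder's inequality and (E2),

$$T_m\lesssim\sqrt m\int_{|x|\le a_0\sqrt m}\sigma^2+e^{-m}\mathbb E\sigma^2(X_1)\lesssim m^{1+\gamma}.$$

If $t\in S_m$ and $\|t\|_f=1$, then $t^2f$ is a probability density bounded by $C\sqrt m$. So

$$\|\sigma t\|_f^2\lesssim\Big(\sqrt m\int_{|x|\le a_0\sqrt m}\sigma^{2r}\Big)^{1/r}+e^{-m}\lesssim m^{\gamma+1/r}.$$

*Lower bound in (11).* The functions $t(x)=x^mg(x)e^{-x^2/2}$ with $\deg g<m$ form an $m$-dimensional subspace of $S_{2m}$. Take such a $t$ with $\|t\|_f=1$. Then $\int_Jg^2\le C^mm^{-m}$. By the Legendre bound, there is $C_0\ge1$ such that $t^2(x)\le(C_0x^2/m)^m$ for $|x|\le\sqrt m$. Put $a_1=(2C_0)^{-1/2}$. For large $m$, (E2) gives the following bounds.

- If $|x|\le a_1\sqrt m$, then $t^2(x)\le2^{d-m}(C_0x^2/m)^d$, so $t^2/\sigma^2\lesssim\sqrt m\,2^{-m}$.
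- If $a_1\sqrt m\le|x|\le a_0\sqrt{2m}$, then $\sigma^{-2}\lesssim m^{-\gamma}$.
- If $|x|\ge a_0\sqrt{2m}$, then $t^2/\sigma^2\lesssim|x|e^{-x^2/2}\lesssim e^{-m}$, by (22).

Thus $\mathcal I(t)\lesssim m^{-\gamma}$ on the unit sphere of this subspace, and $T_{2m}^-\gtrsim m^{1+\gamma}$. Since $T_m^-$ is nondecreasing and at most $T_m$, (11) follows.

*Rates.* Take $m\asymp n^{1/(s+1+\gamma)}$. The condition on $s$ means that $(1+\nu)/2<s+1+\gamma$, so $m\in\mathcal M_n$ for large $n$. As $r>1$, we have $v_m\ell_m=o(T_m)$. The upper bound now follows from (8), and the lower bound from (4). $\square$

We finally check the claim $v_m\gtrsim m^{\beta/2}$ made in Section 4 for $\sigma^2(x)=1+|x|^{-\beta}$. Let $t$ be proportional to $\sum_{j<m}h_j(0)h_j$, with $\int t^2=1$. Since $h_{2j}^2(0)=\pi^{-1/2}\binom{2j}j4^{-j}$, we have $t^2(0)\asymp\sqrt m$. The Hermite differential equation gives $\int(t')^2\le2m$, and so $|t(x)-t(0)|\le\sqrt{2m|x|}$. Hence $t^2\gtrsim\sqrt m$ on an interval $|x|\le c/\sqrt m$. It follows that $\|\sigma t\|_f^2\gtrsim m^{\beta/2}$, while $\|t\|_f\lesssim1$.

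## 7. Theoretical tools

**(T1) Scalar inequalities** (Boucheron et al., 2013, Chapter 2; Maurer, 2003). Let $S$ be a sum of independent variables $V_i$ with $\sum_i\mathbb EV_i^2\le w$, and let $x>0$.

- If $V_i\le\lambda$, then $\mathbb P(S-\mathbb ES\ge x)\le\exp(-x^2/(2w+2\lambda x/3))$.
- If $V_i\ge0$, then $\mathbb P(S\le\mathbb ES-x)\le\exp(-x^2/(2w))$.
- If $V_i\in[0,1]$ and $\mathbb ES\le q$, then $\mathbb P(S\ge(1+s)q)\le e^{-s^2q/3}$ for $0<s\le1$.

**(T2) Matrix Chernoff inequality** (Tropp, 2012, Theorem 1.1). Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $\mathbb ES={\rm Id}$. For $0<s\le1$, $\ \mathbb P(\|S-{\rm Id}\|_{\rm op}>s)\le2de^{-s^2/(3L)}$.

**(T3) Bonami's inequality** (O'Donnell, 2014, Chapter 9). A polynomial $Z$ of degree at most two in independent uniform signs satisfies $\|Z\|_4\le3\|Z\|_2$.

**(T4) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let the $Z_i$ be independent square integrable vectors, and let $\psi$ be 1-Lipschitz with $\psi(0)=0$. With independent uniform signs $\eta_i$,

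$$\mathbb E\sup_{|u|\le1}\Big|\sum_i\big(\psi(u'Z_i)-\mathbb E\psi(u'Z_i)\big)\Big|^2\le16\,\mathbb E\Big|\sum_i\eta_iZ_i\Big|^2=16\sum_i\mathbb E|Z_i|^2.$$

**(T5) Van Trees inequality** (Gill and Levit, 1995). Consider a regular one-parameter model with constant Fisher information $\mathcal J$, and the prior density $\varrho^{-1}\cos^2(\pi\theta/(2\varrho))$ on $[-\varrho,\varrho]$. Every estimator of $\theta$ has quadratic Bayes risk at least $(\mathcal J+\pi^2/\varrho^2)^{-1}$.

## References

- Arlot, S. (2009). Model selection by resampling penalization. *Electron. J. Stat.* **3**, 557–624.
- Baraud, Y. (2002). Model selection for regression on a random design. *ESAIM Probab. Stat.* **6**, 127–146.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.
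- Caron Parte, E., Dedecker, J. and Michel, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.
- Cavalier, L. and Golubev, Yu. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. *Ann. Statist.* **34**, 1653–1677.
- Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13**, 819–834.
- [CG] Comte, F. and Genon-Catalot, V. (2020a). Regression function estimation on non compact support in an heteroskedastic model. *Metrika* **83**, 93–128. Statements are quoted from the preprint of December 31, 2018.
- Comte, F. and Genon-Catalot, V. (2020b). Regression function estimation as a partly inverse problem. *Ann. Inst. Statist. Math.* **72**, 1023–1054.
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695–2725.
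- Dussap, F. (2023). Nonparametric multiple regression by projection on non-compactly supported bases. *Ann. Inst. Statist. Math.* **75**, 731–771.
- Galtchouk, L. and Pergamenshchikov, S. (2009). Sharp non-asymptotic oracle inequalities for nonparametric heteroscedastic regression models. *J. Nonparametr. Stat.* **21**, 1–18.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.
- Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* **25**, 1514–1531.
- Hansen, B. E. (2007). Least squares model averaging. *Econometrica* **75**, 1175–1189.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.
- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.
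- Liu, Q. and Okui, R. (2013). Heteroscedasticity-robust $C_p$ model averaging. *Econom. J.* **16**, 463–472.
- Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* **19**, 1145–1190.
- Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* **4**, Article 15.
- Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* **109**, 517–522.
- Navarro, F. and Saumard, A. (2017). Slope heuristics and V-fold model selection in heteroscedastic regression using strongly localized bases. *ESAIM Probab. Stat.* **21**, 412–451.
- Nesterov, Yu. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* **9**, 141–160.
- O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.
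- Saumard, A. (2013). Optimal model selection in heteroscedastic regression using piecewise polynomial functions. *Electron. J. Stat.* **7**, 1184–1223.
- Spokoiny, V. and Willrich, N. (2019). Bootstrap tuning in Gaussian ordered model selection. *Ann. Statist.* **47**, 1351–1380.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.
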